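# Long Horizons and the Speed of Stagnation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Garfagnini and Strulovici show that when two-period agents experiment on a Brownian path of technologies, radical innovation ends and choices converge to a single technology. We extend this theorem to geometrically discounted horizons, including that of an infinitely lived planner, and determine the order of its speed. We assume one experiment per period and a cost of radical innovation that is small for short steps and outgrows the gain from the drift for long ones. Radical innovation is ruled out for good exactly when the frontier payoff falls a fixed amount below the best payoff. The date of the last radical innovation has a tail bounded above and below by geometric tails. The value of innovation, the remaining payoff gain, and the distance to the limit technology all vanish exponentially fast, and no faster. For two-period agents, under a tie-breaking convention, the exponents converge to deterministic limits that depend only on the discount factor.

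*JEL Classification*: D83, O3

*Keywords*: Experimentation, Innovation, Stagnation, Brownian Motion, Reservation Values

## 1 Introduction

Many industries begin with competing designs and end by refining a single one (Abernathy and Utterback 1978). Is this narrowing caused by the short horizons of those who innovate? And how quickly does it happen?

Garfagnini and Strulovici (2012, henceforth GS) offer a model in which to ask these questions. Technologies lie on a half-line, and their payoffs trace an unknown Brownian path. An agent may innovate *marginally*, between technologies already tried, or pay to innovate *radically*, beyond all of them. Agents live for two periods. Theorem 2 of GS states that, without drift, radical innovation ends almost surely, the value of marginal innovation tends to zero, and choices converge to one technology. Their Theorem 3 extends the first conclusion to a positive drift. Neither theorem gives a rate, and GS suggest that a generation that cared about its successors could break the cycle leading to stagnation.

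This paper strengthens their stagnation theorem in three ways. Throughout, one experiment is run per period, and the cost of radical innovation satisfies a growth condition that keeps values finite.

First, all three conclusions survive long horizons. They hold for an infinitely lived agent or a social planner with any discount factor below one, for any drift allowed by the growth condition, and in every equilibrium.

Second, we identify the order of the speed. The probability of a radical innovation at or after date $t$ lies between two geometric sequences (Theorem 1). The value of innovation, the payoff gain still to come, and the distance to the limit technology are almost surely of order $e^{-\Theta(t)}$ (Theorem 2). The bounds on these last exponents depend only on time preferences.

Third, for two-period agents who follow a tie-breaking convention, there is an exact exponent $\lambda(\delta)$. Payoffs converge as $e^{-\lambda t+o(t)}$ and technologies as $e^{-2\lambda t+o(t)}$, whatever the cost function, drift and volatility (Theorem 3).

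The difficulty with a long horizon is that the best experiment in one region depends on the opportunities in all others, so the explicit formulas of GS are lost. We do not solve the agent's problem. We show instead that each interval between explored technologies has a reservation value, and is abandoned once the best payoff reaches it. We then show that the standard deviation of an optimal experiment is at least a fixed fraction of the value of all remaining opportunities. Every marginal experiment therefore has a fixed chance of a result good enough to eliminate all other intervals at once. These recurrent restarts drive the convergence.

The closest work is GS and its published version, Garfagnini and Strulovici (2016), which also establishes eventual stagnation. We take from GS the model, the decomposition into units, the role of the gap, and the observation that a small experiment near the best technology beats exploitation. Brownian models of search go back to Jovanovic and Rob (1990) and Callander (2011), and are surveyed by Bardhi and Callander (2026). Urgun and Yariv (2025) and Wong (2025) study long-lived agents who explore a Brownian path continuously and stop at a drawdown threshold. Our threshold has the same form. In their models the path behind the frontier is known, so marginal innovation and its convergence do not arise.

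Our reservation values follow Weitzman (1979) and the calibration idea of Gittins (1979) and Whittle (1980), although we use them only to discard intervals and not to rank them. Easley and Kiefer (1988) and Aghion, Bolton, Harris, and Jullien (1991) study the limits of optimal learning in general. De Freitas, Smola, and Zoghi (2012) and Grill, Valko, and Munos (2018) give rates for algorithms designed to find the maximum of a Gaussian process. We know of no earlier rate for equilibrium or discounted-optimal choices in the present model.

## 2 The Model

The payoff of technology $x\ge 0$ is $f(x)$, where $f$ is a Brownian motion with $f(0)=0$, drift $\kappa\in\mathbb R$ and volatility $\sigma>0$. At each date $t=0,1,\dots$, one technology $x_t$ is tried and its payoff becomes public. The history $h_t$ lists the origin and the technologies tried before $t$, with their payoffs. As in GS,

- $z_t$ is the highest payoff in $h_t$;
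- $\bar x_t$, the *frontier*, is the largest technology in $h_t$;
- $\rho_t=z_t-f(\bar x_t)$ is the *gap*.

A choice $x\le\bar x_t$ is marginal and free. A choice $x>\bar x_t$ is radical and costs $c(x-\bar x_t)$. We write $c_t$ for the cost paid at date $t$.

The explored technologies cut the half-line into *units*. A bounded unit $u$ has a width $l$, a higher endpoint payoff $M(u)$, and a height $d$, which is the difference between its endpoint payoffs. For the unbounded unit $u_\infty$ we set $M(u_\infty)=f(\bar x_t)$. Given the history, the paths on different units are independent, and those on bounded units are Brownian bridges.

The agent who acts at date $t$ maximizes

$$E_t\sum_{k\ge0}\beta^k\big[f(x_{t+k})-c_{t+k}+\alpha z_{t+k+1}\big],\tag{1}$$

where $\alpha\ge0$, $0\le\beta<1$ and $\alpha+\beta>0$. For a discount factor $\delta\in(0,1)$, this covers:

- the two-period agents of GS, with $(\alpha,\beta)=(\delta,0)$;
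- an infinitely lived agent, with $(0,\delta)$;
- an agent who stays young with probability $q$ each period, and otherwise is replaced and spends a last period using the best technology, with $(\delta(1-q),\delta q)$;
- a planner who maximizes the discounted sum of the lifetime payoffs of two-period generations, with $(\delta,\delta)$.

In these examples the old use the best explored technology. In GS this is optimal for them when $\kappa\le c'(0)$, and in particular in the setting of their Theorem 2.

Let $D=(\alpha+\beta)/(1-\beta)$. Using the best explored technology forever is worth $(1+D)z_t$.

**Assumption 1** *The cost $c:\mathbb R_+\to\mathbb R_+$ is continuous, $c(y)=o(\sqrt y)$ as $y\to0$, and*
$$\liminf_{y\to\infty}c(y)/y>(1+D)\max\{\kappa,0\}.$$

We maintain this assumption throughout. For two-period agents it is implied by the assumptions of GS, and it does not require convexity. The growth condition is close to necessary. If the inequality is strictly reversed, a single jump of size $y$ earns at least $(1+D)\kappa y-c(y)$, and the value is infinite.

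The *value of innovation* $W_t=W(h_t)$ is the supremum of (1) minus $(1+D)z_t$. Let $Q(h_t;x)$ be the same quantity when the first choice must be $x$. An *equilibrium* is a process of choices, possibly randomized, in which each $x_t$ maximizes $Q(h_t;\cdot)$. For two-period agents, $W_t/(1+\delta)$ is the larger of the values of marginal and radical innovation in GS.

## 3 Which Experiments Are Chosen

Let $W(u,z)$ be the value of innovation for an agent who may experiment only in the unit $u$, and who can always fall back on a known payoff $z$.

**Proposition 1 (Reservation Values)** *Each unit $u$ has a finite reservation value $\zeta(u)>M(u)$ such that $W(u,z)=0$ for $z\ge\zeta(u)$, and $W(u,z)\ge\zeta(u)-z$ for $M(u)\le z<\zeta(u)$. Moreover:*

1. *After any history, $W_t\ge\max_u\zeta(u)-z_t>0$.*
2. *If $z_t\ge\zeta(u)$, no technology in $u$ is optimal.*
3. *$\zeta(u_\infty)=f(\bar x_t)+\rho^*$, for a constant $\rho^*>0$ that does not depend on the history.*

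We call a unit *live* if $z_t<\zeta(u)$ and *dead* otherwise. A dead unit is never split and $z_t$ never falls, so the unit stays dead.

For a technology $x$, let $g=z_t-E_tf(x)$ be its expected shortfall and $s$ the conditional standard deviation of $f(x)$. The *scale* of a bounded unit is
$$\mu(u)=\frac{\sigma^2l}{d+\sigma\sqrt l}.$$
Up to constant factors, this is the amount by which the path on $u$ is expected to rise above $M(u)$.

**Proposition 2 (Minimal Risk)** *An equilibrium exists. There is a constant $K\ge1$, depending only on $(\alpha,\beta)$, such that every optimal choice in a bounded unit $u$ satisfies*
$$W_t+g+\mu(u)\le Ks.\tag{2}$$
*There are constants $\bar y$ and $K^R$, independent of the history, such that every optimal radical choice has size at most $\bar y$ and satisfies*
$$W_t+|g|\le K^Rs.\tag{3}$$

An experiment uses up a period, which costs $(1-\beta)W_t$ in delay, and it has an expected shortfall $g$. Both must be repaid by what it reveals. The proof shows that this information is worth at most a multiple of $s$, plus half of $|g|$, however it is used later.

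## 4 Radical Innovation: Threshold and Duration

**Theorem 1** *Under Assumption 1, there are constants $p_0,p_1\in(0,1)$ such that the following holds in every equilibrium.*

*i) Given the past, a radical innovation occurs at or after date $t$ with positive probability if and only if $\rho_t<\rho^*$.*

*ii) For every $t$,*
$$p_0^{\,t}\le\Pr(\text{a radical innovation occurs at or after date }t)\le p_1^{\,t}.$$

While the gap is below $\rho^*$, it is within $W_t$ of that threshold. By Proposition 2, the next experiment is risky enough to cover this distance with a fixed probability. A radical experiment does so by failing, and a marginal one by succeeding.

Patience does affect the threshold. At a gap $\rho$, one radical step of length one followed by exploitation has value $\kappa-\rho-c(1)+D\,E(f(1)-\rho)^+$, which is positive when $D$ is large. With a quadratic cost, for instance, $\rho^*$ therefore tends to infinity with $D$. But it is finite for every $D$, so the planner also stagnates.

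## 5 Marginal Innovation: Speed of Convergence

**Theorem 2** *Under Assumption 1, there are constants $0<\lambda_-\le\lambda_+<\infty$, depending only on $(\alpha,\beta)$, such that the following holds almost surely in every equilibrium. The choices $x_t$ converge to a single technology $x_\infty$, and $z_t$ converges to $Z=f(x_\infty)$. Each of the three sequences*
$$A_t=W_t,\qquad A_t=Z-z_t,\qquad A_t=|x_t-x_\infty|^{1/2}$$
*satisfies*
$$-\lambda_+\le\liminf_{t\to\infty}\frac{\log A_t}{t}\le\limsup_{t\to\infty}\frac{\log A_t}{t}\le-\lambda_-.$$

For $(\alpha,\beta)=(\delta,0)$ and $\kappa=0$, Theorems 1 and 2 contain Theorem 2 of GS.

After a sufficiently good draw, the only live units are the two that meet at the new best technology. At such a date, the next experiment captures a fixed fraction of the expected gain still to come. These dates have positive frequency, which gives the upper bound. The lower bound holds because an optimal experiment is never much finer than the scale of the units next to the best technology.

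For two-period agents the bounds can be replaced by a limit. We use the following convention. An agent who is indifferent among marginal innovations selects one of the optimal units uniformly at random. Within it, he takes the optimal technology closest to the better endpoint.

**Theorem 3** *Let $\alpha=\delta\in(0,1)$ and $\beta=0$, and suppose that Assumption 1 and the tie-breaking convention hold. There is a constant $\lambda(\delta)\in(0,\infty)$, independent of $c$, $\kappa$ and $\sigma$, such that almost surely*
$$\lim_{t\to\infty}\frac{\log W_t}{t}=\lim_{t\to\infty}\frac{\log(Z-z_t)}{t}=-\lambda(\delta),\qquad\lim_{t\to\infty}\frac{\log|x_t-x_\infty|}{t}=-2\lambda(\delta).$$

The technology on which society settles depends on early luck, but the exponential rate at which it settles does not. Once rescaled, the live units form a Markov chain that forgets its initial state.

## 6 Conclusion

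In this model, stagnation does not come from short lives. It occurs under every objective of the form (1) that satisfies Assumption 1, and it occurs at exponential speed.

Some questions remain open. When $\beta>0$ we prove two-sided bounds but not the existence of a limiting exponent, because the choice within one unit then depends on the other live units. We have no closed form for $\lambda(\delta)$. Finally, our results do not cover several simultaneous experimenters, which arise in GS when $\kappa>c'(0)$ and the old also innovate.

## Appendix

### Preliminaries

Rescaling the technology axis, we take $\sigma=1$. We write $\xi$ for a standard normal variable, and $C$ for a constant that depends only on $(\alpha,\beta)$ and may change from line to line.

We use three standard facts (see Karatzas and Shreve 1991). Brownian paths are locally Hölder continuous of every order below $1/2$. The supremum of a Brownian motion with negative drift is exponentially distributed. On a bounded unit,
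$$\Pr\big(\max\nolimits_uf>M(u)+r\big)=e^{-2r(r+d)/l},\qquad r\ge0.\tag{4}$$

Let $\mathcal U$ be a finite family of units, at most one of them unbounded, carrying independent paths. For any real $z$, the problem $(\mathcal U,z)$ starts from $z_0=z$. In period $k$ the agent either *waits* and receives $Y_k=z_k$, or picks a point in one of the units and receives its payoff $Y_k$. Then $z_{k+1}=\max\{z_k,Y_k\}$. Going a distance $y$ beyond the furthest point tried in the unbounded unit costs $c(y)$.

Plans may be randomized and must have finite expected discounted cost. By Assumption 1, the discounted advance of the frontier then has finite mean, so the series below converge absolutely in mean. With $R(r)=r+Dr^+$, the agent maximizes the expectation of
$$\sum_k\beta^k\big[R(Y_k-z_k)-c_k\big]=\sum_k\beta^k\big[Y_k+\alpha z_{k+1}-c_k\big]-(1+D)z.\tag{5}$$
The equality follows from $R(Y_k-z_k)=Y_k-z_k+D(z_{k+1}-z_k)$ and $\alpha=D-\beta(1+D)$. The weights on the $Y_k$ and $z_{k+1}$ on the right add up to $1+D$.

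Let $W(\mathcal U,z)\ge0$ be the value, and $Q(\mathcal U,z;x)$ the value when the first move is to pick $x$. We call $(\mathcal U,z)$ a *position* if $z$ is the largest endpoint payoff in $\mathcal U$. Every history defines a position, with the same $W$ and $Q$ as in Section 2. We prove the claims of Propositions 1 and 2 for all positions.

**Lemma 1**

*i) $W(\mathcal U,z)$ is nonincreasing in $z$, and $W(\mathcal U,z)+(1+D)z$ is nondecreasing. For $z'<z$, $Q(\mathcal U,z;x)\le Q(\mathcal U,z';x)-(z-z')$.*

*ii) Let $\mathcal U'$ be obtained from $\mathcal U$ by changing the widths of bounded units from $l_i$ to $l_i'$ and by changing endpoint payoffs, none of which rises by more than $e\ge0$. Then*
$$W(\mathcal U',z)\le W(\mathcal U,z)+(1+D)\Big(e+2\sum\nolimits_i\big|\sqrt{l_i'}-\sqrt{l_i}\big|\Big).$$

*iii) For disjoint families, $W(\mathcal U,z)\le W(\mathcal U\cup\mathcal U',z)\le W(\mathcal U,z)+W(\mathcal U',z)$. If $x$ lies in a unit of $\mathcal U$, then*
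$$Q(\mathcal U\cup\mathcal U',z;x)\le Q(\mathcal U,z;x)+\beta W(\mathcal U',z).$$

*Proof.* i) Fix a plan and raise $z$, which weakly raises every $z_k$. On the left of (5), waiting earns zero, and picking earns $R(Y_k-z_k)$, whose slope in $z_k$ is at most $-1$. On the right of (5), the sum weakly increases.

ii) Write the path on the $i$th bounded unit, at relative position $\tau\in[0,1]$, as the linear interpolation of its endpoint payoffs plus $\sqrt{l_i}B_i(\tau)$, where $B_i$ is a standard bridge. Use the same bridges in both problems, and the same increments on the unbounded unit. Observing a payoff is equivalent to observing the underlying noise, so any plan for $\mathcal U'$ can be run in $\mathcal U$ at the same cost. This lowers each $Y_k$ and $z_{k+1}$ by at most $e+\sum_i|\sqrt{l_i'}-\sqrt{l_i}|\max|B_i|$. Now apply (5) and $E\max|B_i|\le2$.

iii) The first inequality holds because $\mathcal U'$ can be ignored. Take any plan for the union. It induces a randomized plan for $\mathcal U$: simulate the paths on $\mathcal U'$, and wait whenever the original plan does not pick in $\mathcal U$. Define a plan for $\mathcal U'$ in the same way. In each induced plan, $z_k$ is no higher than in the original. Since $R$ is increasing, each period's original reward is at most the sum of the two induced rewards. If the original plan starts in $\mathcal U$, the plan for $\mathcal U'$ starts by waiting, and is worth at most $\beta W(\mathcal U',z)$. ∎

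**Lemma 2** *There are constants $0<b_0\le1\le b_1$, depending only on $D$, such that every bounded unit satisfies*
$$E\big[\max\nolimits_uf-M(u)\big]\le2\mu(u),\qquad b_0\mu(u)\le W(u,M(u))\le b_1\mu(u).$$
*For the unbounded unit, $w^R=W(u_\infty,M(u_\infty))$ is positive, finite and independent of $M(u_\infty)$. There is $\bar y$ such that, in that problem, every first step longer than $\bar y$ has $Q\le0$.*

*Proof.* Integrating (4) gives $E[\max_uf-M]\le\min\{l/d,\sqrt l\}\le2\mu$. By (5), $W(u,M)\le2(1+D)\mu$.

For the lower bound, pick the point at distance $r^2\mu^2$ from the better endpoint, with $r=D/(12(1+D))$, and then wait forever. Since $\mu\le\min\{l/d,\sqrt l\}$, this point has $g\le r^2\mu$ and $s\ge r\mu/2$. The plan earns
$$ER(s\xi-g)\ge\frac{Ds}{\sqrt{2\pi}}-(1+D)g\ge\frac{rD}{12}\,\mu.$$

For the unbounded unit, translate payoffs so that $M=0$. One step of size $y$ earns at least $D\sqrt{y/2\pi}-(1+D)|\kappa|y-c(y)$, which is positive for small $y$.

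Next choose $\eta>\max\{\kappa,0\}$ with $(1+D)\eta<\liminf c(y)/y$. The variable $\Gamma=\sup_{x\ge0}(f(x)-\eta x)$ is integrable. If the frontier advances by $y_j$ in period $j$, then $Y_k$ and $z_{k+1}$ are at most $\Gamma+\eta(y_0+\dots+y_k)$. So (5) is at most
$$(1+D)\Gamma+\sum_k\beta^k\varphi(y_k),\qquad\varphi(y)=(1+D)\eta y-c(y).$$
The function $\varphi$ is bounded above and tends to $-\infty$. This gives both the finiteness of $w^R$ and the existence of $\bar y$. ∎

By these lemmas, $W$ is finite and is Lipschitz in $z$, in the endpoint payoffs, and in the square roots of the widths. The usual dynamic programming equations therefore hold. We have $W=\max\{\beta W,\sup_xQ\}$, so $W=\sup_xQ$ whenever $W>0$. For $x$ interior to a unit, with payoff $Y$,
$$Q(\mathcal U,z;x)=E\big[R(Y-z)-\text{cost}+\beta W(\mathcal U',z')\big],\tag{6}$$
where $z'=\max\{z,Y\}$ and $\mathcal U'$ is $\mathcal U$ with that unit split at $x$. In a position, picking an endpoint gives $Q\le\beta W$.

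### Proof of Proposition 1

Let $\zeta(u)=\inf\{z\ge M(u):W(u,z)=0\}$, and take $M(u)\le z<z'<\zeta(u)$. Since $W(u,z')>0$, it equals $\sup_xQ(u,z';x)$. Lemma 1(i) then gives $W(u,z)\ge z'-z$. Letting $z'$ increase to $\zeta(u)$, we obtain $W(u,z)\ge\zeta(u)-z$. In particular, $\zeta(u)$ is finite.

By continuity and monotonicity, $W(u,z)=0$ for all $z\ge\zeta(u)$. Lemma 2 then implies $\zeta(u)>M(u)$.

Part 1 follows from Lemma 1(iii), because some unit has $M(u)=z$. For part 2, let $z\ge\zeta(u)$ and $x\in u$. Lemma 1(iii) gives
$$Q(\mathcal U,z;x)\le W(u,z)+\beta W(\mathcal U\setminus u,z)\le\beta W(\mathcal U,z)<W(\mathcal U,z).$$
Part 3 follows from translation invariance. ∎

### Proof of Proposition 2

Fix a position $(\mathcal U,z)$ with value $W>0$. Write $W'=W(\mathcal U',z')$ for the continuation value in (6).

**Step 1:** Marginal choices.

Let $x$ be interior to a bounded unit $u$, at distance $\varepsilon\le l/2$ from the nearer endpoint. Let $f_0$ and $f_1$ be the payoffs of the nearer and the farther endpoint. Then $\varepsilon/2\le s^2\le\varepsilon$ and $g\ge(z-f_0)/2\ge0$. The choice splits $u$ into a part $u_1$ of width $\varepsilon$ and a part $u_2$ of width $l-\varepsilon$. We claim that
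$$EW'\le W+Cs+g/2.\tag{7}$$

Suppose first that $\varepsilon\ge l/(4(1+D))$. Since $z'\ge M(u_i)$, Lemmas 1 and 2 give
$$W'\le W(\mathcal U\setminus u,z)+2b_1\sqrt l\le W+Cs.$$

Otherwise, remove only $u_1$, and compare $u_2$ with $u$ by Lemma 1(ii). As $\sqrt l-\sqrt{l-\varepsilon}\le\sqrt\varepsilon$,
$$W'\le W\big((\mathcal U\setminus u)\cup u_2,z\big)+b_1\sqrt\varepsilon\le W+(1+D)(Y-f_0)^++Cs.$$
Since $f_1-f_0\le z-f_0\le2g$,
$$E(Y-f_0)^+\le s+(f_1-f_0)^+\frac\varepsilon l\le s+\frac{g}{2(1+D)}.$$
This proves (7). We also have $ER(Y-z)\le-g+Ds$, so (6) yields
$$Q(\mathcal U,z;x)\le\beta W+Cs-g/2.\tag{8}$$

At an optimum $Q=W$, so $W+g\le Cs$. Finally, $z-M(u)\le g$, and Lemmas 1(i) and 2 give
$$b_0\mu(u)\le W(u,M(u))\le W+(1+D)g\le Cs.$$
This proves (2).

**Step 2:** Radical choices.

By Lemmas 1 and 2, a step $y>\bar y$ has $Q\le\beta W$. Let $y\le\bar y$ and write $M=M(u_\infty)$. Then $s=\sqrt y$, and $g=z-M-\kappa y\ge-|\kappa|\sqrt{\bar y}\,s$.

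Remove the new bounded unit, and compare the new unbounded unit with the old one. This gives
$$W'\le W+(1+D)(Y-M)^++b_1s,\qquad E(Y-M)^+\le\big(1+|\kappa|\sqrt{\bar y}\big)s.$$
Moreover, $ER(Y-z)\le-|g|+Ds+(2+D)\max\{-g,0\}$. Hence, for a constant $C'$ that does not depend on the position,
$$Q(\mathcal U,z;x)\le\beta W+C's-|g|.\tag{9}$$
Setting $Q=W$ gives (3).

**Step 3:** Existence.

By (8) and (9), the choices with $Q\ge(1+\beta)W/2$ lie in a compact subset of the interiors of the units. By (6), $Q$ is continuous there, jointly in $x$ and the data of the position. A maximizer therefore exists and can be selected measurably. Always choosing a maximizer attains the value: steps are at most $\bar y$, so $W_t=O(t)$ by Lemmas 1 and 2, and $\beta^tEW_t\to0$. ∎

### Proof of Theorem 1

Let $\mathcal F_t$ contain $h_t$, the choice $x_t$ and all past randomization, and let $E_t$ denote expectation given $\mathcal F_t$. Write
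$$f(x_t)=z_t-g_t+s_t\xi_t.$$
Since $s_t>0$, the variable $\xi_t$ is standard normal and independent of $\mathcal F_t$. The $\xi_t$ are therefore i.i.d.

A *breakthrough* is a marginal choice with $\xi_t\ge K+1$. By (2) and Proposition 1, it gives
$$z_{t+1}=f(x_t)\ge z_t+W_t+s_t\ge\max\nolimits_u\zeta(u)+s_t,\tag{10}$$
where the maximum is over the units of $h_t$. It thus leaves only two live units, namely the two parts of the unit just split.

Let $T$ be the first date at which $\rho_t\ge\rho^*$. The unbounded unit is dead from $T$ on.

**Step 1:** Upper bound.

Let $t<T$. If $x_t$ is marginal, a breakthrough gives $T=t+1$, by (10). If $x_t$ is radical, of size $y$, and $\xi_t\le-K^R-|\kappa|\sqrt{\bar y}$, then
$$\rho_{t+1}\ge\rho_t-\kappa y-s_t\xi_t\ge\rho_t+K^Rs_t\ge\rho_t+W_t\ge\rho^*.$$
In both cases, $T=t+1$ with conditional probability at least some constant $1-p_1>0$. Hence $\Pr(T>t)\le p_1^{\,t}$. A radical innovation at or after $t$ requires $T>t$.

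**Step 2:** The threshold.

We have seen that $\rho_t\ge\rho^*$ excludes further radical innovation. Suppose that $\rho_t+\varepsilon<\rho^*$ for some $\varepsilon>0$. By (4), with positive conditional probability $f\le z_t+\varepsilon$ on all of $[0,\bar x_t]$. On this event, the gap cannot reach $\rho^*$ unless the frontier moves. Since $T<\infty$ almost surely, the frontier does move.

**Step 3:** Lower bound.

Let $\mathcal B_t$ be the family of bounded units. Call date $t$ *pioneering* if $\rho_t=0$ and $W(\mathcal B_t,z_t)<(1-\beta)w^R$. At such a date, Lemma 1(iii) shows that every marginal choice has
$$Q\le W(\mathcal B_t,z_t)+\beta w^R<w^R\le W_t.$$
So $x_t$ is radical. Date $0$ is pioneering.

Suppose that $t$ is pioneering and $\xi_t\ge K^R+\Lambda$, where $\Lambda>0$. By (3), $f(x_t)\ge z_t+W_t+\Lambda s_t$. Then $\rho_{t+1}=0$ and all the old bounded units are dead. The new bounded unit has width $s_t^2$ and height at least $\Lambda s_t$, so its scale is at most $\sqrt{\bar y}/\Lambda$.

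Fix $\Lambda$ with $b_1\sqrt{\bar y}/\Lambda<(1-\beta)w^R$. By Lemmas 1 and 2, date $t+1$ is then pioneering. The bound follows with $p_0=\Pr(\xi\ge K^R+\Lambda)$. ∎

### Proof of Theorem 2

For $t\ge T$, all live units are bounded. Let $L_t$ be their total width, which is nonincreasing in $t$. Let $\nu_t$ be the largest scale of a unit with $M(u)=z_t$. By Lemma 2 and (2),
$$b_0\nu_t\le W_t\le Ks_t,\qquad\nu_t\le\sqrt{L_t}.\tag{11}$$

Call date $t$ *fresh* if $t-1\ge T$ and a breakthrough occurs at $t-1$. By the law of large numbers, fresh dates have limiting frequency $p=\Pr(\xi\ge K+1)$. In particular, the last fresh date before $t$ and the first one after $t$ are both $t+o(t)$.

**Step 1:** The live width shrinks at least exponentially.

Let $Z=\lim z_t$. With $\Gamma$ and $\eta$ as in the proof of Lemma 2, $Z\le\Gamma+\eta\bar yT$, so $Z$ is integrable. The process $G_t=E_t[Z-z_t]$ is a nonnegative supermartingale. For $t\ge T$, (10) and (11) give
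$$G_t-E_tG_{t+1}=E_t[z_{t+1}-z_t]\ge ps_t\ge4a\nu_t,\qquad a=\frac{pb_0}{4K}.\tag{12}$$

At a fresh date there are two live units, both with $M(u)=z_t$, and all later choices lie in them. Lemma 2 then gives $G_t\le4\nu_t$. So $E_tG_{t+1}\le(1-a)G_t$ at fresh dates.

Let $N_t$ be the number of fresh dates before $t$. Then $(1-a)^{-N_t}G_t$ is a nonnegative supermartingale, and is almost surely bounded. Since $N_t/t\to p$,
$$\limsup_t\frac{\log G_t}{t}\le p\log(1-a)=:-2\lambda_-.$$

At a fresh date, each live unit has width $l=\mu(u)(d+\sqrt l)$. The factor $d+\sqrt l$ is at most $\sqrt{\bar x_T}$ plus the oscillation of $f$ on $[0,\bar x_T]$. Also, $\mu(u)\le\nu_t\le G_t/(4a)$ by (12). Hence $L_t=O(G_t)$ along fresh dates, almost surely. Because $L_t$ is monotone,
$$\limsup_t\frac{\log L_t}{2t}\le-\lambda_-.\tag{13}$$

**Step 2:** The scale shrinks at most exponentially.

We claim that, for $t\ge T$,
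$$\nu_{t+1}\ge\min\Big\{\nu_t,\frac{s_t}{1+2K+|\xi_t|}\Big\}\ge\frac{b_0}{K}\cdot\frac{\nu_t}{1+2K+|\xi_t|}.\tag{14}$$
The second inequality follows from (11). For the first, note that both new units have width at least $s_t^2$, and that the scale increases with the width and decreases with the height.

If $f(x_t)\ge z_t$, the shorter new unit has $M(u)=z_{t+1}$. Its height is at most $s_t|\xi_t|+2g_t\le s_t(|\xi_t|+2K)$, and the claim follows.

If $f(x_t)<z_t$, consider the unit that attains $\nu_t$. If it was not split, then $\nu_{t+1}\ge\nu_t$. If it was, one of its parts has $M(u)=z_{t+1}$ and height $z_t-f(x_t)\le s_t(|\xi_t|+K)$. This proves (14).

By the law of large numbers,
$$\liminf_t\frac{\log\nu_t}{t}\ge-\log\frac K{b_0}-E\log(1+2K+|\xi|)=:-\lambda_+.\tag{15}$$

**Step 3:** The three sequences.

At a fresh date $\tau$, the live units form an interval of length $L_\tau$. This interval contains every later choice and the best technology at every later date. These intervals are nested, and by (13) they shrink to a point $x_\infty$. Thus $x_t\to x_\infty$, and $Z=f(x_\infty)$ by continuity.

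Fix $\theta<1/2$, and let $C_\theta$ be a Hölder constant of order $\theta$ for $f$ on $[0,\bar x_T]$. If $\tau\le t$ is the last fresh date, then
$$|x_t-x_\infty|\le L_\tau,\qquad W_t\le Ks_t\le K\sqrt{L_\tau},\qquad Z-z_t\le C_\theta L_\tau^\theta.$$
If $t'\ge t$ is the date of the next breakthrough, (10) and (11) give
$$W_t\ge b_0\nu_t,\qquad Z-z_t\ge s_{t'}\ge\frac{b_0\nu_{t'}}{K},\qquad C_\theta|x_t-x_\infty|^\theta\ge Z-f(x_t)\ge Z-z_{t+1}.$$
Both $\tau/t$ and $t'/t$ tend to one. Letting $\theta$ increase to $1/2$, we find that each of the three sequences satisfies
$$\liminf_t\frac{\log\nu_t}{t}\le\liminf_t\frac{\log A_t}{t}\le\limsup_t\frac{\log A_t}{t}\le\limsup_t\frac{\log L_t}{2t}.\tag{16}$$
Together with (13) and (15), this proves the theorem. The constants $\lambda_\pm$ involve only $K$ and $b_0$. ∎

### Proof of Theorem 3

With $\beta=0$, a marginal choice is worth
$$Q=-g+\delta E(s\xi-g)^+\le s-g.$$
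This depends only on the unit and on $z$, and it is strictly decreasing in $g$ and strictly increasing in $s$. An optimal choice therefore lies in the half of its unit next to the better endpoint, and at the midpoint if $d=0$.

For $t\ge T$, describe each live unit by its width divided by $L_t$ and by the shortfalls of its endpoints from $z_t$, divided by $\sqrt{L_t}$. Let $S_t$ be the unordered list of these descriptions. By Brownian scaling and the tie-breaking convention, $S_t$ is a Markov chain whose kernel $P$ depends only on $\delta$.

**Step 1:** Failures in steep units.

Consider a unit whose endpoints fall short of $z$ by $r_0,r_1\ge0$. At relative position $\tau$, we have $s=\sqrt{l\tau(1-\tau)}$ and $g\ge2\sqrt{r_0r_1\tau(1-\tau)}$. Hence
$$\text{the unit is dead if }4r_0r_1\ge l.\tag{17}$$

Call a unit *steep* if $M(u)=z$ and $d\ge\sqrt l$, so that $l/d\le2\mu(u)$. Suppose that the agent chooses a point of a steep unit, at distance $\varepsilon$ from its better endpoint. Since $Q>0$, we have $d\varepsilon/l=g<s\le\sqrt\varepsilon$. Combining this with (2),
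$$\sqrt\varepsilon\le2\mu(u),\qquad l\le2Kd\sqrt\varepsilon.\tag{18}$$

Write the outcome as $z-H\sqrt\varepsilon$. The *depth* $H$ is normal, with mean in $[0,1]$ and variance in $[1/2,1]$. If $H\ge K$, the outer part of the unit is dead, by (17) and (18). The inner part, next to the best technology, has width $\varepsilon$, height $H\sqrt\varepsilon$ and scale $\sqrt\varepsilon/(1+H)$.

**Step 2:** The chain forgets its state.

Starting from any state, consider the following sequence of outcomes.

(a) The first experiment has $\xi\ge3K$. This is a breakthrough, and it exceeds $z$ by at least $2Ks$. Both new units are steep. The inner one has width at most $2s^2$ and height at least $2s$. The outer one has height at least $2Ks+d\ge2\mu+d\ge\sqrt l$, where $l$, $d$ and $\mu$ refer to the unit just split.

(b) The agent now chooses one of these two units, at some distance $\varepsilon$ from the best technology, and the depth $H$ falls in $[K,K+1]$. Call the inner part $v$ and the other steep unit $u'$. They are the only live units. By Lemma 2 and (2),
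$$W(v,z)\ge\frac{b_0\sqrt\varepsilon}{K+2},\qquad\mu(u')\le\frac{K\sqrt\varepsilon}{b_0}.$$

(c) If the agent next chooses $v$, skip to (d). If he chooses $u'$, the depth is at least a constant $H_0\ge K$. The outer part of $u'$ is then dead. By (18) and Lemma 2, its inner part has value at most
$$\frac{2b_1K\sqrt\varepsilon}{b_0(1+H_0)}.$$
We fix $H_0$, depending only on $\delta$, so that this is below $b_0\sqrt\varepsilon/(K+2)$. The next choice is then in $v$.

(d) The experiment in $v$ is a breakthrough, with shock $\xi\ge K+1$.

After (d), the live units are the two parts of $v$. Up to scaling, $v$ is determined by $H$, and so is the choice within it. The resulting state is therefore $F(H,\xi)$, for a fixed measurable function $F$.

The events in (a) and (c) have conditional probabilities bounded away from zero. The conditional density of $H$ in (b) is bounded away from zero on $[K,K+1]$. The shock in (d) is independent of everything before it.

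Let $\chi$ be the law of $F(H,\xi)$ when $H$ is uniform on $[K,K+1]$ and $\xi$ is an independent standard normal conditioned to exceed $K+1$. The sequence takes three or four periods, so for some $\varepsilon_0>0$,
$$P^3(S,\cdot)+P^4(S,\cdot)\ge\varepsilon_0\chi(\cdot)\quad\text{for every state }S.\tag{19}$$

**Step 3:** The exponent.

Append to $S_t$ the shock $\xi_t$ and the tie-breaking draw of date $t$. The ratio $L_{t+1}/L_t$ is a function of this enlarged state. The enlarged chain satisfies a bound of the form (19), with powers four and five.

We use the following result (Meyn and Tweedie 2009, Chapters 9, 10 and 17). A chain satisfying such a bound from every state is positive Harris recurrent. Consequently, from every initial state, the time averages of any nonnegative measurable function converge almost surely to its mean under the unique invariant probability.

Applied to $\log(L_t/L_{t+1})\ge0$, this gives
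$$\frac{\log L_t}{2t}\to-\lambda$$
for a constant $\lambda$ that depends only on $\delta$. By (11), (13) and (15), $\lambda\in[\lambda_-,\lambda_+]$.

Finally, $\nu_t/\sqrt{L_t}$ is a strictly positive function of $S_t$. For some $r>0$, the dates with $\nu_t\ge r\sqrt{L_t}$ therefore have a positive limiting frequency. The last such date $t^-\le t$ satisfies $t^-/t\to1$. Summing the logarithm of (14) from $t^-$ to $t$ and using the law of large numbers,
$$\log\nu_t\ge\log\nu_{t^-}-o(t)\ge-\lambda t-o(t).$$
Both ends of (16) thus equal $-\lambda$. ∎
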